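# Locally stationary wavelet fields with unknown or mixed wavelets: joint independence of autocorrelation wavelet families

Claude

*Autonomous unpublished manuscript*

**Summary.**

The local covariance of a locally stationary wavelet field is known to determine its spectrum once the generating wavelet has been specified. This article removes that proviso. On a lattice of any dimension, we pool the autocorrelation wavelets of finitely many compactly supported orthonormal wavelets with distinct squared gain functions. Their linear relations, with absolutely summable coefficients, form a finite-dimensional space. On its complement the scale-normalized inner product operator is bounded above and below, with constants depending on the wavelets and the dimension. The relations reduce to exchanges of white noise exactly when the squared gains are linearly independent. This holds for any two such wavelets, and for any finite set of Daubechies wavelets of different orders.

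Hence, among all compactly supported orthonormal wavelets, the local covariance of a single-wavelet field determines its spectrum. It also determines the squared gain of the wavelet, unless the field is locally white. For Gaussian planar fields satisfying Lipschitz and decay conditions, we give one spectral estimator that is consistent whichever wavelet in a given finite list generated the image.

*Keywords:* random field; local spectrum; autocorrelation wavelet; identifiability; wavelet misspecification; Mahler's method

## 1 Introduction

Locally stationary wavelet models describe dependence that varies with both position and scale. They were introduced for time series by Nason, von Sachs and Kroisandt (2000) (henceforth NvSK) and carried over to images by Eckley, Nason and Treloar (2010) (henceforth ENT). This article asks what the covariance of such a field determines when the wavelet is unknown, or when several wavelets contribute.

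The foundation of the planar theory is Theorem 1 of ENT. For one Daubechies wavelet, fixed in advance, it states that the autocorrelation wavelets are linearly independent, that their inner product matrices are invertible, and that the local wavelet spectrum is unique. ENT leave open what happens when the analysing and generating wavelets differ.

Section 2 extends all three statements to a finite collection of compactly supported orthonormal wavelets, in any dimension. One ambiguity is unavoidable, because every wavelet can represent white noise. We determine exactly when it is the only ambiguity, and prove that inversion is stable apart from the relations that exist. Section 3 shows that each ordinate of the total spectrum can be computed from finitely many lags, by a formula common to all wavelets in the collection, and applies this to estimation. Proofs are in the Appendix.

## 2 Fields built from several wavelets

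### 2.1 Motivation

Earlier work on the inner product operator $A$ concerns one wavelet at a time. NvSK bounded its spectrum away from zero for the Haar and Shannon wavelets and conjectured the same for all Daubechies wavelets. ENT made the corresponding planar conjecture. McGonigle, Killick and Nunes (2022) credit Cardinali and Nason (2017) with the one-dimensional statement for all Daubechies wavelets, and themselves treat a differenced operator in the Haar and Shannon cases. The single-wavelet bound is the case $K=1$ of Theorem 1 below. Our contribution is the case $K\ge2$.

The choice of wavelet has received less attention. Gott and Eckley (2013) examined how a wrong choice distorts spectral estimates. Eckley and Nason (2018) gave tests for aliasing and local white noise that tolerate a wrong choice. We know of no earlier result that identifies the wavelet, or separates the contributions of several wavelets.

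We borrow three ideas. The interpolation and difference properties of autocorrelation wavelets appear in Saito and Beylkin (1993). Eckley and Nason (2018) observed that dyadic subsampling shifts the scales and leaves white noise behind. Finally, Lemma 1 adapts a standard argument from Mahler's method, in which a dependence between solutions of functional equations forces a quotient of the form $\rho(\zeta^2)/\rho(\zeta)$; see Kubota (1977) or Nishioka (1996).

### 2.2 Discrete autocorrelation wavelets and their symbols

Throughout, a *wavelet* is given by a real finite filter $\{h_k\}$ with $\sum_kh_k=\sqrt2$ and $\sum_kh_kh_{k+2n}=\delta_{n,0}$, whose father wavelet $\phi$ has orthonormal integer translates. The high-pass filter is $g_k=(-1)^kh_{1-k}$.

**Definition 1.** The **symbol** of a wavelet is $p(\zeta)=h(\zeta)h(1/\zeta)$, where $h(\zeta)=\sum_kh_k\zeta^k$. A **dictionary** is a set of $K\ge1$ wavelets with distinct symbols $p_1,\dots,p_K$. It is **separated** if these symbols are linearly independent over $\mathbb R$.

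On the unit circle, $p$ is the squared gain of the filter. It satisfies

$$p(\zeta)=p(1/\zeta),\qquad p(\zeta)+p(-\zeta)=2,\qquad p(1)=2,\qquad p(-1)=0. \tag{1}$$

The degree $D_i$ of $p_i$ is therefore odd. We write $D=\max_iD_i$.

Every dictionary with $K\le2$ is separated, since $p_i(1)=2$. So is every dictionary whose symbols have different degrees. This covers Daubechies wavelets of different orders $N$, for which the degree is $2N-1$.

**Example 1.** The Haar wavelet and the Daubechies wavelet of order two have symbols

$$p_H=1+\tfrac12(\zeta+\zeta^{-1}),\qquad p_D=1+\tfrac9{16}(\zeta+\zeta^{-1})-\tfrac1{16}(\zeta^3+\zeta^{-3}).$$

For $0\le t\le1$, the combination $(1-t)p_H+tp_D$ is non-negative on the unit circle and vanishes there only at $-1$. It is thus also the symbol of a wavelet (Daubechies, 1992, Sections 6.1 and 6.3). Three wavelets from this family form a dictionary that is not separated.

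We identify finitely supported sequences with their generating Laurent polynomials. The autocorrelation $\Phi_j$ of the discrete father wavelet at scale $j$ is then

$$P_j(\zeta)=\prod_{s=0}^{j-1}p(\zeta^{2^s}),$$

with $P_0=1$ and $\Phi_0=\delta_0$. The autocorrelation of the discrete mother wavelet is $P_{j-1}(\zeta)\,p(-\zeta^{2^{j-1}})$. By (1), it equals

$$\Psi_j=2\Phi_{j-1}-\Phi_j. \tag{2}$$

Let $\Gamma(x)=\int\phi(y)\phi(y-x)\,dy$. This function is continuous, is bounded by one, vanishes outside $(-D,D)$ and agrees with $\delta_0$ on $\mathbb Z$. Iterating the dilation equation gives

$$\Gamma(2^{-j}x)=\sum_k\Phi_j(k)\Gamma(x-k),\qquad\text{and so}\qquad \Phi_j(\tau)=\Gamma(2^{-j}\tau)\quad(\tau\in\mathbb Z). \tag{3}$$

On $\mathbb Z^d$, a *direction* is a non-zero vector $l\in\{0,1\}^d$. The discrete wavelet $\psi_j^l$ is the tensor product with a mother wavelet in the coordinates where $l_k=1$ and a father wavelet elsewhere. Its autocorrelation is

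$$\Psi_j^l(\boldsymbol\tau)=\prod_{k:\,l_k=1}\Psi_j(\tau_k)\prod_{k:\,l_k=0}\Phi_j(\tau_k).$$

For $d=2$ these are the horizontal, vertical and diagonal families of ENT. A first subscript $i$ will indicate the member of the dictionary, and $\eta=(i,j,l)$ will denote the combined index.

### 2.3 Superposed fields and their local covariance

**Definition 2.** A **superposed field** is a sequence, indexed by $R$, of processes

$$X_{\mathbf r}=\sum_\eta\sum_{\mathbf u\in\mathbb Z^d}w_{\eta,\mathbf u}\,\psi_\eta(\mathbf u-\mathbf r)\,\xi_{\eta,\mathbf u},$$

observed for $\mathbf r\in\{0,\dots,R-1\}^d$. The $\xi_{\eta,\mathbf u}$ are orthonormal with mean zero. We require functions $S_\eta(\mathbf z)=S_{i,j}^l(\mathbf z)\ge0$ on $(0,1)^d$, and constants $\kappa_j$ with $\sum_j2^j\kappa_j<\infty$, such that

$$w_{\eta,\mathbf u}^2\le\kappa_j,\qquad S_\eta(\mathbf z)\le\kappa_j,\qquad |w_{\eta,\mathbf u}^2-S_\eta(\mathbf z)|\le\kappa_j\left(\|\mathbf u/R-\mathbf z\|_\infty+R^{-1}\right)$$

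for all $\eta,\mathbf u,\mathbf z$ and $R$. The array $S(\mathbf z)$ is the **local wavelet spectrum** (LWS).

For any absolutely summable real array $S=(S_\eta)$, put

$$C_S(\boldsymbol\tau)=\sum_\eta S_\eta\Psi_\eta(\boldsymbol\tau). \tag{4}$$

The series converges uniformly. The **local covariance** (LCV) of the field is $C(\mathbf z,\boldsymbol\tau)=C_{S(\mathbf z)}(\boldsymbol\tau)$.

**Proposition 1.** *For a superposed field,*

$$\mathrm{Cov}(X_{\mathbf r},X_{\mathbf r+\boldsymbol\tau})=C(\mathbf z,\boldsymbol\tau)+O\left(\|\mathbf r/R-\mathbf z\|_\infty+R^{-1}\right),$$

*uniformly in $\mathbf r,\boldsymbol\tau$ and $\mathbf z$.*

**Proof:** See Appendix A.6.

The conditions of Definition 2 are needed only for Proposition 1 and Theorem 3. Our other results concern the map (4) and require only absolute summability. They therefore also apply to the fields defined by ENT.

**Example 2 (white noise).** By (2),

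$$\sum_l\Psi_j^l=2^d\Phi_{j-1}^{\otimes d}-\Phi_j^{\otimes d}.$$

Telescoping gives $\sum_{j,l}2^{-dj}\Psi_j^l=\delta_{\mathbf 0}$ for every wavelet; for $d=1$ see Fryzlewicz, Van Bellegem and von Sachs (2003). Write $S^\circ=(2^{-dj})_{j,l}$ for this spectrum. Then $C_S=0$ for every $S$ in the $(K-1)$-dimensional space

$$\mathcal W=\Big\{(a_1S^\circ,\dots,a_KS^\circ):\ \sum_ia_i=0\Big\}.$$

Its elements transfer white noise from one wavelet to another.

### 2.4 Joint uniqueness of the covariance representation

Let $\mathcal N$ be the space of absolutely summable arrays with $C_S=0$. Distances between arrays are measured in the norm

$$\|S\|^2=\sum_{i,j,l}2^{dj}\,(S_{i,j}^l)^2 .$$

The following is our main result.

**Theorem 1.** *For every dictionary and every $d\ge1$ the following hold.*

1. *The space $\mathcal N$ is finite-dimensional. Each of its elements coincides with an element of $\mathcal W$ on all scales $j>n_0$, where $n_0=K+\lceil\log_2(KD)\rceil$.*
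2. *$\mathcal N=\mathcal W$ if and only if the dictionary is separated.*
3. *There are constants $0<c_1\le c_2<\infty$, depending only on the dictionary and $d$, such that every absolutely summable $S$ satisfies*

$$c_1\,\mathrm{dist}(S,\mathcal N)^2\ \le\ \sum_{\boldsymbol\tau\in\mathbb Z^d}C_S(\boldsymbol\tau)^2\ \le\ c_2\,\mathrm{dist}(S,\mathcal N)^2. \tag{5}$$

*Infinite values are allowed in (5).*

**Proof:** See Appendix A.4.

**Example 1 (continued).** The depth $n_0$ must grow linearly with $K$. Take $K\ge d+2$ wavelets from the family in Example 1, so that $D=3$, and let $n=\lfloor(K-2)/d\rfloor$. The sequence $\Phi_n^{\otimes d}$ is a polynomial in $t$ of degree at most $K-2$. Hence $\sum_ib_i\Phi_{i,n}^{\otimes d}=0$ for some $b\ne0$. By formula (11) below, the corresponding element of $\mathcal N$ is zero for $j\le n$ and equals $b_i2^{d(n-j)}$ for $j>n$.

**Definition 3.** The **joint inner product operator** has entries $A_{\eta\nu}=\sum_{\boldsymbol\tau}\Psi_\eta(\boldsymbol\tau)\Psi_\nu(\boldsymbol\tau)$. Its normalized form is $B_{\eta\nu}=2^{-d(j+j')/2}A_{\eta\nu}$, where $j$ and $j'$ are the scales of $\eta$ and $\nu$. The restrictions to scales $1,\dots,J$ are denoted by $A_J$ and $B_J$.

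The next two corollaries strengthen the two parts of Theorem 1 of ENT.

**Corollary 1.** *For a separated dictionary, the pooled family $\{\Psi_\eta\}$ is linearly independent and every $A_J$ is invertible. The matrix $B_J$ has $K-1$ eigenvalues in $[c_12^{-dJ},c_22^{-dJ}]$, and its remaining eigenvalues lie in $[c_1,c_2]$. On $\ell^2$, the operator $B$ has a null space of dimension $K-1$ and the rest of its spectrum lies in $[c_1,c_2]$.*

For $K=1$ this gives $A_J\ge2^dc_1I$ for all $J$, which is the bound conjectured by ENT.

**Corollary 2.** *Let two fields each be built from a single wavelet, with symbols $p$ and $p'$ and summable spectra $S(\mathbf z)$ and $S'(\mathbf z)$. If their LCVs agree at $\mathbf z$, then $S(\mathbf z)=S'(\mathbf z)$. Moreover $p=p'$, unless $S(\mathbf z)$ is a multiple of $S^\circ$.*

Neither wavelet is assumed known here. The symbol is all that can be recovered, since (4) depends on the filter only through it.

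**Corollary 3.** *For any two wavelets with different symbols there is an $\varepsilon>0$, depending only on them and $d$, with the following property. If $C$ and $C'$ are given by (4) for the first and second wavelet respectively, with arbitrary absolutely summable coefficients, then*

$$\sum_{\boldsymbol\tau}\{C(\boldsymbol\tau)-C'(\boldsymbol\tau)\}^2\ \ge\ \varepsilon\sum_{\boldsymbol\tau\ne\mathbf 0}C(\boldsymbol\tau)^2 .$$

**Proof of Corollaries 1–3:** See Appendix A.5.

Thus a model with the wrong wavelet always misses a fixed fraction of the dependence, however many scales it uses.

**Remark 1.** ENT remark that their class contains every stationary field with summable autocovariance. Corollary 3 shows that this cannot hold for a fixed wavelet. For instance, a non-zero Haar moving average field of a single scale and direction has no representation (4) using a wavelet with any other symbol.

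## 3 Estimating the spectrum when the wavelet is unknown

The usual correction of the wavelet periodogram requires the generating wavelet. We replace it by a formula that serves a whole dictionary. With $\mathbf 1=(1,\dots,1)$, put

$$U_{i,j}^l=S_{i,j}^l-2^{-d(j-1)}S_{i,1}^{\mathbf 1}.$$

These contrasts vanish for all $j$ and $l$ exactly when the $i$th component is a multiple of $S^\circ$.

**Theorem 2.** *Fix a dictionary, a dimension $d$, a scale $j$ and a direction $l$.*

1. *There is a finitely supported sequence $\Theta_j^l$ such that, for every absolutely summable $S$,*
$$\sum_{\boldsymbol\tau}\Theta_j^l(\boldsymbol\tau)C_S(\boldsymbol\tau)=\sum_iS_{i,j}^l .$$
2. *If the dictionary is separated, then for each $i$ there is a finitely supported $\Theta_{i,j}^l$ such that, for every absolutely summable $S$,*
$$\sum_{\boldsymbol\tau}\Theta_{i,j}^l(\boldsymbol\tau)C_S(\boldsymbol\tau)=U_{i,j}^l .$$

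**Proof:** See Appendix A.3.

When only one wavelet is present, the sum in part 1 is its LWS.

Now let $d=2$ and fix $\mathbf z\in(0,1)^2$. Let $\mathcal B$ consist of the lattice points with $\|\mathbf r-R\mathbf z\|_\infty\le R^{1/2}$, and set

$$\hat C(\mathbf z,\boldsymbol\tau)=|\mathcal B|^{-1}\sum_{\mathbf r\in\mathcal B}X_{\mathbf r}X_{\mathbf r+\boldsymbol\tau}.$$

For fixed $\boldsymbol\tau$ and large $R$, this uses only observed pixels. Define $\hat S_j^l(\mathbf z)$ and $\hat U_{i,j}^l(\mathbf z)$ by substituting $\hat C$ into the formulae of Theorem 2.

**Theorem 3.** *Let $X$ be a planar superposed field with jointly Gaussian innovations. For fixed $\mathbf z,j,l$, as $R\to\infty$,*

$$\mathbb E\Big\{\hat S_j^l(\mathbf z)-\sum_iS_{i,j}^l(\mathbf z)\Big\}^2=O(R^{-1}).$$

*If the dictionary is separated, then each $\hat U_{i,j}^l(\mathbf z)$ also has mean squared error $O(R^{-1})$. Suppose in addition that only wavelet $i_0$ has a non-zero spectrum at $\mathbf z$, and that this spectrum is not proportional to $S^\circ$ on the scales $1,\dots,J$, with $J$ fixed. Then $i_0$ is the unique maximizer of $\sum_{j\le J}\sum_l\hat U_{i,j}^l(\mathbf z)^2$ with probability $1-O(R^{-1})$.*

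**Proof:** See Appendix A.6.

## 4 Conclusions and further work

For compactly supported orthonormal wavelets, uniqueness of the LWS does not depend on knowing the wavelet. For a separated dictionary the LCV even determines the contribution of each wavelet, stably and up to an exchange of white noise.

The constants in (5) are not explicit, and we do not claim that they are uniform over dictionaries. Their behaviour for neighbouring Daubechies orders would indicate how hard those wavelets are to distinguish in practice. The sequences in Theorem 2 are not unique, and choosing them to minimize variance is a natural next step. We have not studied the estimators numerically.

## Appendix A: Proofs

### A.1 Three lemmas in one dimension

Let $\mathbb F=\mathbb R(\zeta)$. For $f\in\mathbb F$, let $\deg f$ be the degree of its numerator minus that of its denominator, with $\deg0=-\infty$. Then $\deg P_{i,n}=D_i(2^n-1)$. A non-zero Laurent polynomial that is invariant under $\zeta\mapsto1/\zeta$ has non-negative degree. We call such invariant polynomials *symmetric*.

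Define operators $\sigma$ and $E$ on $\mathbb F$ by

$$(\sigma f)(\zeta)=f(\zeta^2),\qquad (Ef)(\zeta^2)=\tfrac12\{f(\zeta)+f(-\zeta)\}.$$

By (1), $E(p_i\,\sigma f)=f$. Also $E1=1$, and $P_{i,n}=P_{i,k}\,\sigma^kP_{i,n-k}$ for $n\ge k$. Hence

$$E^k(P_{i,k}\,\sigma^kf)=f,\qquad E^kP_{i,n}=P_{i,\max(n-k,0)}. \tag{6}$$

**Lemma 1.** *The matrix $(1/P_{i,k})$, with $1\le i\le K$ and $0\le k<K$, is invertible over $\mathbb F$.*

**Proof.** Define $T:\mathbb F^K\to\mathbb F^K$ by $(Tx)_i=(\sigma x_i)/p_i$. This map is additive, and $T(fx)=(\sigma f)\,Tx$ for $f\in\mathbb F$. The columns of the matrix are $v_k=T^kv_0$, where $v_0=(1,\dots,1)$.

Suppose that they are dependent. Let $v_s$ be the first column lying in the span $V$ of its predecessors. Then $TV\subseteq V$ and $\dim V=s<K$.

Choose a set $I$ of $s$ coordinates onto which $V$ projects bijectively. Let $x^{(t)}$, $t\in I$, be the basis of $V$ with $x^{(t)}_{t'}=\delta_{t,t'}$ for $t'\in I$. The vectors $Tx^{(t)}$ and $x^{(t)}/p_t$ belong to $V$ and agree on $I$, so they are equal.

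Take $i\notin I$. Since $v_0\in V$, we have $\rho=x_i^{(t)}\ne0$ for some $t\in I$. Comparing $i$th coordinates gives

$$p_i(\zeta)/p_t(\zeta)=\rho(\zeta^2)/\rho(\zeta). \tag{7}$$

If $\rho$ has order $q\in\mathbb Z$ at $\zeta=1$, the right side tends to $2^q$ there, whereas the left side tends to one. So $q=0$, and we may scale $\rho$ so that $\rho(1)=1$.

Put $\zeta_n=\exp(\sqrt{-1}\,2^{-n}\omega)$. The Fourier transform of $\Gamma_i$ is

$$\hat\Gamma_i(\omega)=|\hat\phi_i(\omega)|^2=\prod_{n\ge1}\tfrac12p_i(\zeta_n).$$

Telescoping (7) yields $\hat\Gamma_i(\omega)=\rho(\zeta_0)\hat\Gamma_t(\omega)$ almost everywhere. By orthonormality, both $\hat\Gamma_i$ and $\hat\Gamma_t$ have $2\pi$-periodization equal to one. Thus $\rho=1$ and $p_i=p_t$, a contradiction. ∎

The next lemma is the central step. It shows that the fine scales cannot be cancelled by the coarse scales of any of the wavelets, even when the latter carry arbitrary rational multipliers.

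**Lemma 2.** *Let $m\ge n_0$, $\beta_{i,n}\in\mathbb R$ and $r_i\in\mathbb F$. Put*

$$f_i=\sum_{n=0}^{m-1}\beta_{i,n}P_{i,n}+P_{i,m}\,\sigma^mr_i. \tag{8}$$

*If $\sum_if_i=0$, then $\beta_{i,n}=0$ for all $i$ and $n_0\le n<m$, and $\sum_i\sum_{n<m}\beta_{i,n}P_{i,n}=0$.*

**Proof.** For $0\le k<K$, write

$$f_i=Q_{i,k}+P_{i,k}\,\sigma^kf_{i,k},\qquad Q_{i,k}=\sum_{n<k}\beta_{i,n}P_{i,n},\qquad f_{i,k}\in\mathbb F.$$

Apply $E^k$ to $\sum_if_i=0$. By (6), $\sum_if_{i,k}$ is a constant, and hence so is $\sum_i\sigma^kf_{i,k}$. As $\deg(Q_{i,k}/P_{i,k})<0$, it follows that

$$y_k=\sum_if_i/P_{i,k}\quad\text{satisfies}\quad\deg y_k\le0\qquad(0\le k<K).$$

Regard these as $K$ linear equations for the unknowns $f_i/P_{i,K-1}$. Their coefficients $P_{i,K-1}/P_{i,k}$ are symmetric Laurent polynomials of degree at most $D2^{K-1}$. The determinant is symmetric, and is non-zero by Lemma 1, so its degree is non-negative. Cramer's rule gives $\deg(f_i/P_{i,K-1})\le(K-1)D2^{K-1}$. Therefore

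$$\deg f_i+D_i\le KD2^{K-1}<2^{n_0}. \tag{9}$$

Now add $D_i$ to the degree of each non-zero term in (8). The results are $2^nD_i$ for the terms with $n<m$, and $2^m(D_i+\deg r_i)$ for the last term. These integers are distinct, because $D_i$ is odd. No cancellation of leading terms is possible, so by (9) each of them is less than $2^{n_0}$.

This forces $\beta_{i,n}=0$ for $n\ge n_0$. It also forces $D_i+\deg r_i\le0$, so the last term of (8) has degree at most $-D_i<0$. Consequently the symmetric Laurent polynomial

$$\sum_i\sum_{n<m}\beta_{i,n}P_{i,n}=-\sum_iP_{i,m}\,\sigma^mr_i$$

has negative degree, and must be zero. ∎

Write $\langle\theta,f\rangle=\sum_\tau\theta(\tau)f(\tau)$ for sequences $\theta$ and $f$.

**Lemma 3.** *There are finitely supported sequences $\bar\theta_n$ for $n\ge0$, and $\theta_{i,n}$ for $n\ge n_0$, such that*

$$\langle\bar\theta_n,\Phi_{i',n'}\rangle=\delta_{n,n'},\qquad\langle\theta_{i,n},\Phi_{i',n'}\rangle=\delta_{i,i'}\delta_{n,n'} \tag{10}$$

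*for all $i'$ and all $n'\ge0$. If the dictionary is separated, $\theta_{i,n}$ exists for every $n\ge1$.*

**Proof.** Given $n$, fix $m>\max(n,n_0)$. Let $H$ be the real span of the $P_{i',n'}$ with $n'<m$. We first show that every linear functional on $H$ is represented by a finitely supported $\theta$ that annihilates all $P_{i',n'}$ with $n'\ge m$.

The field $\mathbb F$ is a vector space over $\mathbb F_m=\sigma^m\mathbb F$, with basis $\zeta^s$, $0\le s<2^m$. The subspace $Y=\sum_iP_{i,m}\mathbb F_m$ contains every $P_{i',n'}$ with $n'\ge m$. By Lemma 2, $H\cap Y=\{0\}$.

For $0\ne f\in H$, there is thus an $\mathbb F_m$-linear map $\Lambda:\mathbb F\to\mathbb F_m$ with $\Lambda Y=0$ and $\Lambda f\ne0$. After multiplying $\Lambda$ by a common denominator, we may suppose that the $2^m$ values $\Lambda(\zeta^s)$ are Laurent polynomials. Since

$$\Lambda(\zeta^{s+2^mt})=\zeta^{2^mt}\Lambda(\zeta^s)\qquad(t\in\mathbb Z),$$

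the map $\Lambda$ then preserves Laurent polynomials.

Choose $k$ so that $\zeta^k$ occurs in $\Lambda f$, and let $\theta(\tau)$ be the coefficient of $\zeta^k$ in $\Lambda(\zeta^\tau)$. The last display shows that $\theta$ is finitely supported. It annihilates the Laurent polynomials in $Y$, and $\langle\theta,f\rangle\ne0$. So the admissible $\theta$ form a linear space that separates the points of $H$. As $H$ is finite-dimensional, they represent all its linear functionals.

It remains to check that the functionals required by (10) are well defined on $H$. Suppose that $f=\sum\beta_{i',n'}P_{i',n'}=0$.

- By (6) and (1), $(E^tf)(-1)=\sum_{i'}\sum_{n'\le t}\beta_{i',n'}$ for each $t\ge0$. Hence $\sum_{i'}\beta_{i',n}=0$.
- Lemma 2, with all $r_i=0$, gives $\beta_{i,n}=0$ when $n\ge n_0$.
- Let the dictionary be separated, and suppose that the largest scale $q$ carrying a non-zero coefficient satisfies $q\ge1$. Then $E^{q-1}f=b+\sum_{i'}\beta_{i',q}p_{i'}=0$ for a constant $b$. Evaluation at $-1$ gives $b=0$, which contradicts separation. Hence $\beta_{i,n}=0$ for all $n\ge1$. ∎

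### A.2 A change of coordinates

Let $\mathcal J$ be the set of $\mathbf n\in\{0,1,2,\dots\}^d$ with $\max_kn_k-\min_kn_k\le1$. Write $|\mathbf n|=\sum_kn_k$, and order vectors coordinatewise. The map $(j,l)\mapsto j\mathbf 1-l$ is a bijection from scale–direction pairs onto $\mathcal J$. In particular, at most $2^d$ elements of $\mathcal J$ share a value of $|\mathbf n|$.

Put $\Phi_{i,\mathbf n}(\boldsymbol\tau)=\prod_k\Phi_{i,n_k}(\tau_k)$. By (2),

$$\Psi_{i,j}^l=\sum_{\boldsymbol\epsilon\in\{0,1\}^d,\ \boldsymbol\epsilon\le l}2^{|\boldsymbol\epsilon|}(-1)^{|l|-|\boldsymbol\epsilon|}\,\Phi_{i,\,j\mathbf 1-\boldsymbol\epsilon}.$$

Collecting coefficients in (4) defines a linear map $S\mapsto\alpha$ with

$$C_S=F_\alpha:=\sum_i\sum_{\mathbf n\in\mathcal J}\alpha_{i,\mathbf n}\Phi_{i,\mathbf n}.$$

Set $\|\alpha\|_*^2=\sum_{i,\mathbf n}2^{|\mathbf n|}\alpha_{i,\mathbf n}^2$, and let $\|\cdot\|_2$ be the norm of $\ell^2(\mathbb Z^d)$. Below, $c$ denotes positive constants depending only on the dictionary and $d$.

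**Lemma 4.** *The map $S\mapsto\alpha$ is a bijection of the absolutely summable arrays, with inverse*

$$S_{i,j}^l=2^{-dj}\sum_{\mathbf n\in\mathcal J,\ \mathbf n\le j\mathbf 1-l}2^{|\mathbf n|}\alpha_{i,\mathbf n}. \tag{11}$$

*The norms $\|S\|$ and $\|\alpha\|_*$ are equivalent, and $\|F_\alpha\|_2\le c\|\alpha\|_*$.*

**Proof.** Both sides of (11) involve finitely many entries of $S$. It is therefore enough to check the case where $S$ has a single unit entry, at $(i,j',l')$. The sum then factorizes over the coordinates. Its $k$th factor is

$$2^{j'}\mathbb I(j-l_k\ge j')\quad\text{if }l'_k=0,\qquad\qquad 2^{j'}\mathbb I(j-l_k=j'-1)\quad\text{if }l'_k=1.$$

As $l'\ne\mathbf 0$, a non-zero product requires $j=j'$ or $j=j'-1$. The first case forces $l=l'$. The second forces $l=\mathbf 0$, which is not a direction. This proves (11). The system (11) is triangular with non-zero diagonal, so the map is a bijection on arbitrary arrays.

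Each $\alpha_{i,\mathbf n}$ is a combination, with bounded coefficients, of entries of $S$ at the scales $\min_kn_k$ and $\min_kn_k+1$. So $S\mapsto\alpha$ is bounded both in $\ell^1$ and in the weighted norms. For the inverse, the kernels $2^{|\mathbf n|-dj}$ and $2^{(|\mathbf n|-dj)/2}$, restricted to $|\mathbf n|<dj$, have bounded row and column sums. This gives the $\ell^1$ bound and, by Schur's test, the weighted bound.

Finally, $|\Phi_{i,\mathbf n}|\le1$, and $\Phi_{i,\mathbf n}$ is non-zero at no more than $(2D+1)^d2^{|\mathbf n|}$ points. Hence

$$2^{-(|\mathbf n|+|\mathbf n'|)/2}\,\big|\langle\Phi_{i,\mathbf n},\Phi_{i',\mathbf n'}\rangle\big|\le(2D+1)^d\,2^{-\left||\mathbf n|-|\mathbf n'|\right|/2}.$$

Schur's test gives the last assertion. ∎

By (11), $\mathcal W$ corresponds to the arrays $\alpha$ supported on $\mathbf n=\mathbf 0$ with $\sum_i\alpha_{i,\mathbf 0}=0$.

### A.3 Proof of Theorem 2

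By (10), pairing $F_\alpha$ with $\bigotimes_k\bar\theta_{n_k}$ gives $\sum_i\alpha_{i,\mathbf n}$. Substituting in (11) proves part 1.

Now let the dictionary be separated and let $\mathbf n\ne\mathbf 0$. Form the tensor product whose $k$th factor is $\theta_{i,n_k}$ if $n_k\ge1$ and $\bar\theta_0$ otherwise. At least one factor selects the index $i$, so its pairing with $F_\alpha$ is $\alpha_{i,\mathbf n}$. Since $S_{i,1}^{\mathbf 1}=2^{-d}\alpha_{i,\mathbf 0}$, the contrast $U_{i,j}^l$ is the right side of (11) with the term $\mathbf n=\mathbf 0$ omitted. This proves part 2. ∎

### A.4 Proof of Theorem 1

*Part 1.* Let $F_\alpha=0$. Pairing with $\bigotimes_k\theta_{i,n_k}$ shows that $\alpha_{i,\mathbf n}=0$ whenever $\min_kn_k\ge n_0$. All other elements of $\mathcal J$ satisfy $\mathbf n\le n_0\mathbf 1$, so $\mathcal N$ is finite-dimensional. For $j>n_0$, formula (11) reads $S_{i,j}^l=a_i2^{-dj}$, with $a_i$ independent of $j$ and $l$. Theorem 2(1) gives $\sum_ia_i=0$.

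*Part 2.* For a separated dictionary, Theorem 2 shows that any $S\in\mathcal N$ has all contrasts $U_{i,j}^l$ zero and has $\sum_iS_{i,j}^l=0$. So $S\in\mathcal W$.

Conversely, let $\sum_ib_ip_i=0$ with $b\ne0$. Put $\alpha_{i,(1,0,\dots,0)}=b_i$ and set all other entries to zero. This gives an element of $\mathcal N$ outside $\mathcal W$.

*Part 3.* The upper bound follows by applying Lemma 4 to $S-S'$ for $S'\in\mathcal N$. For the lower bound we may assume that $F=F_\alpha$ is square summable. There are three steps.

*Step 1: each coarse coefficient is determined on an annular region.* The sequences $\theta_{i,n_0}$ and $\theta_{i,n_0+1}$ annihilate $\Phi_0=\delta_0$, so they vanish at zero. Choose an integer $M\ge2$ such that all of them are supported in $\{1\le|\tau|\le M\}$, and put

$$G=\{\mathbf x\in\mathbb R^d:\ 1\le|x_k|\le M\text{ for all }k\}.$$

For integers $s\ge0$, define the continuous function

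$$F^{(s)}(\mathbf x)=\sum_{i,\mathbf n}\alpha_{i,\mathbf n}\prod_k\Gamma_i(2^{s-n_k}x_k).$$

By (3), $F^{(s)}(\mathbf x)=F(2^s\mathbf x)$ for $\mathbf x\in2^{-s}\mathbb Z^d$. Also by (3), $\Phi_{i,n}(2^s\tau)=\Phi_{i,\max(n-s,0)}(\tau)$ for integer $\tau$.

If $\mathbf n\in\mathcal J$ and $\min_kn_k=n_0+s$, then each $n_k-s$ is $n_0$ or $n_0+1$. So (10) gives

$$\alpha_{i,\mathbf n}=\sum_{\boldsymbol\tau}F(2^s\boldsymbol\tau)\prod_k\theta_{i,n_k-s}(\tau_k),\qquad\text{whence}\qquad|\alpha_{i,\mathbf n}|\le c\sup_G|F^{(s)}|. \tag{12}$$

*Step 2: a norm comparison that is uniform in $s$.* Fix an integer $t$ with $2^t\ge D$. If $s-n\ge t$, then $\Gamma_i(2^{s-n}x)$ vanishes for $|x|\ge1$. If $s-n<t$, then by (3) it is a linear combination of the functions $\Gamma_i(2^tx-k)$, $k\in\mathbb Z$. Only finitely many of these are non-zero on $[-M,M]$.

Taking tensor products, the restriction to $G$ of every term of $F^{(s)}$ lies in one finite-dimensional space $\mathcal E$ of continuous functions. This space does not depend on $s$ or $\alpha$. It is closed under uniform limits, so it contains the restriction of $F^{(s)}$.

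Since $G$ is a finite union of non-degenerate cubes, $\sup_G|f|^2\le c\int_Gf^2$ for $f\in\mathcal E$. The Riemann sums

$$2^{-ds}\sum_{\mathbf x\in G\cap2^{-s}\mathbb Z^d}f(\mathbf x)^2$$

are quadratic forms on $\mathcal E$ that converge to $\int_Gf^2$. In finite dimensions this convergence is uniform on the unit sphere. Hence there is an $s_0$, independent of $\alpha$, such that

$$2^{ds}\sup_G|F^{(s)}|^2\le c\sum_{\boldsymbol\tau\in\mathbb Z^d\cap2^sG}F(\boldsymbol\tau)^2\qquad(s\ge s_0). \tag{13}$$

*Step 3: summation over scales.* Write $\alpha=\alpha'+\alpha''$, where $\alpha''$ contains the entries with $\min_kn_k\ge n_0+s_0$. For each $s$ there are $K(2^d-1)$ entries with $\min_kn_k=n_0+s$, and they have $2^{|\mathbf n|}\le c2^{ds}$. A lattice point lies in at most $1+\log_2M$ of the sets $2^sG$. Summing (12) and (13) over $s\ge s_0$ therefore gives

$$\|\alpha''\|_*\le c\|F\|_2 .$$

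The array $\alpha'$ lies in a fixed finite-dimensional space. On that space the linear map $\alpha'\mapsto F_{\alpha'}$ is bounded below modulo its kernel. So there is an $\alpha^0$ with $F_{\alpha^0}=0$ and

$$\|\alpha'-\alpha^0\|_*\le c\|F_{\alpha'}\|_2\le c\left(\|F\|_2+\|F_{\alpha''}\|_2\right)\le c\|F\|_2,$$

where the last inequality uses Lemma 4. Thus $\|\alpha-\alpha^0\|_*\le c\|F\|_2$. The equivalence of norms in Lemma 4 now yields the lower bound in (5). ∎

### A.5 Proofs of the corollaries

*Corollary 1.* With $x_\eta=2^{dj/2}S_\eta$, the quadratic form of $B$ at $x$ is $\|C_S\|_2^2$. The statement about $B$ is therefore (5) with $\mathcal N=\mathcal W$.

Truncation to the scales $j\le J$ retains the fraction $1-2^{-dJ}$ of $\|S^\circ\|^2$. Consider the form $\mathrm{dist}(S,\mathcal W)^2$ on arrays supported on those scales. Relative to $\|S\|^2$, it has eigenvalue $2^{-dJ}$ on the $(K-1)$-dimensional space of truncated elements of $\mathcal W$, and eigenvalue one on the orthogonal complement. The bounds for $B_J$ follow from (5) and the min–max principle. They imply that $A_J$ is invertible for all $J$, and hence that the family is linearly independent. ∎

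*Corollary 2.* If $p=p'$, apply Theorem 1(2) with $K=1$, for which $\mathcal W=\{0\}$. Otherwise the two wavelets form a separated dictionary, and $(S(\mathbf z),-S'(\mathbf z))\in\mathcal N=\mathcal W$. Hence $S(\mathbf z)=S'(\mathbf z)=aS^\circ$ for some $a$. ∎

*Corollary 3.* Let $S$ and $S'$ be the two coefficient arrays. Apply the lower bound in (5) to $(S,-S')$, and the upper bound to $(S-aS^\circ,0)$. This gives

$$\|C-C'\|_2^2\ \ge\ c_1\inf_a\|S-aS^\circ\|^2\ \ge\ \frac{c_1}{c_2}\inf_a\|C-a\delta_{\mathbf 0}\|_2^2\ =\ \frac{c_1}{c_2}\sum_{\boldsymbol\tau\ne\mathbf 0}C(\boldsymbol\tau)^2. \qquad ∎$$

### A.6 Proofs of Proposition 1 and Theorem 3

Orthonormality of the innovations gives

$$\mathrm{Cov}(X_{\mathbf r},X_{\mathbf r+\boldsymbol\tau})=\sum_\eta\sum_{\mathbf u}w_{\eta,\mathbf u}^2\,\psi_\eta(\mathbf u-\mathbf r)\,\psi_\eta(\mathbf u-\mathbf r-\boldsymbol\tau). \tag{14}$$

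The products of wavelets sum over $\mathbf u$ to $\Psi_\eta(\boldsymbol\tau)$. Their absolute values sum to at most one, and they vanish unless $\|\mathbf u-\mathbf r\|_\infty\le c2^j$. Replacing $w_{\eta,\mathbf u}^2$ by $S_\eta(\mathbf z)$ therefore changes (14) by at most

$$c\sum_j\kappa_j\left(\|\mathbf r/R-\mathbf z\|_\infty+2^j/R\right).$$

This proves Proposition 1.

For $d=2$, it follows that $\hat C(\mathbf z,\boldsymbol\tau)$ has bias $O(R^{-1/2})$. Moreover, (14) is bounded in absolute value by

$$\gamma(\boldsymbol\tau)=3K\sum_j\kappa_j\,\mathbb I(\|\boldsymbol\tau\|_\infty\le D2^j),\qquad\text{where}\qquad\|\gamma\|_2\le c\sum_j2^j\kappa_j<\infty.$$

The Gaussian fourth moment formula and the Cauchy–Schwarz inequality give

$$\mathrm{Var}\,\hat C(\mathbf z,\boldsymbol\tau)\le|\mathcal B|^{-1}\sum_{\mathbf t}\left\{\gamma(\mathbf t)^2+\gamma(\mathbf t+\boldsymbol\tau)\gamma(\mathbf t-\boldsymbol\tau)\right\}\le2\|\gamma\|_2^2/|\mathcal B|=O(R^{-1}).$$

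Each estimator is a fixed finite linear combination of the $\hat C(\mathbf z,\boldsymbol\tau)$. The mean squared error bounds therefore follow from Theorem 2.

Under the final hypothesis of Theorem 3, the vector $(U_{i,j}^l)_{j\le J,\,l}$ is zero for $i\ne i_0$ and has some Euclidean length $\Delta>0$ for $i=i_0$. By Markov's inequality, all $K$ estimated vectors lie strictly within $\Delta/2$ of their targets with probability $1-O(R^{-1})$. On that event $i_0$ is the unique maximizer. ∎

## References

Cardinali, A. and Nason, G. P. (2017) Locally stationary wavelet packet processes: basis selection and model fitting, *J. Time Ser. Anal.*, **38**, 151–174.

Daubechies, I. (1992) *Ten Lectures on Wavelets*, SIAM, Philadelphia.

Eckley, I. A. and Nason, G. P. (2018) A test for the absence of aliasing or local white noise in locally stationary wavelet time series, *Biometrika*, **105**, 833–848.

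Eckley, I. A., Nason, G. P., and Treloar, R. L. (2010) Locally stationary wavelet fields with application to the modelling and analysis of image texture, *J. R. Statist. Soc.* C, **59**, 595–616.

Fryzlewicz, P., Van Bellegem, S., and von Sachs, R. (2003) Forecasting non-stationary time series by wavelet process modelling, *Ann. Inst. Statist. Math.*, **55**, 737–764.

Gott, A. N. and Eckley, I. A. (2013) A note on the effect of wavelet choice on the estimation of the evolutionary wavelet spectrum, *Comm. Statist. Simul. Comput.*, **42**, 393–406.

Kubota, K. K. (1977) On the algebraic independence of holomorphic solutions of certain functional equations and their values, *Math. Ann.*, **227**, 9–50.

McGonigle, E. T., Killick, R., and Nunes, M. A. (2022) Modelling time-varying first and second-order structure of time series via wavelets and differencing, *Electron. J. Statist.*, **16**, 4398–4448.

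Nason, G. P., von Sachs, R., and Kroisandt, G. (2000) Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum, *J. R. Statist. Soc.* B, **62**, 271–292.

Nishioka, K. (1996) *Mahler Functions and Transcendence*, Lecture Notes in Mathematics 1631, Springer, Berlin.

Saito, N. and Beylkin, G. (1993) Multiresolution representations using the autocorrelation functions of compactly supported wavelets, *IEEE Trans. Sig. Proc.*, **41**, 3584–3590.
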